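# A computational lower bound on the event rate of event-triggered moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered moving horizon estimator (ET-MHE) of Krauss, Schiller, Lopez and Müller uses a threshold that decays exponentially between events. Under persistent noise it therefore keeps triggering even when its estimate is accurate. We show that no efficient trigger can avoid this on all exponentially detectable plants. To any unconstrained plant of this class we attach a dormant subsystem of dimension $O(m)$ with noisy sensors, keeping the detectability constants independent of $m$. The lower bounds for the extended plant hold for polynomial-size triggers if one-way functions exist, and unconditionally for triggers of size $2^{m/5}$ with black-box access to the subsystem.

Suppose the original plant is linear with i.i.d. noise of bounded support and density, and let $\Lambda$ be the positive part of the logarithm of its spectral radius. As $m\to\infty$ and then $G\to\infty$, every robustly stable remote estimator with such a trigger, disturbance gain $G$ and decay rate $\lambda$ has event rate at least $(\Lambda+\ln(1/\lambda)-o(1))/\ln G$. The ET-MHE with horizon $M$ attains this up to $O(1/M)$ in the numerator. A trigger that may use exponential time achieves $(\Lambda+o(1))/\ln G$.

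## I. INTRODUCTION

Moving horizon estimation (MHE) recovers the state of a nonlinear system by fitting a model trajectory to recent measurements. With a discounted cost and a long enough horizon, it is robustly globally exponentially stable (RGES) for every exponentially detectable system [3], [4]. Krauss et al. [1] retained this guarantee while transmitting data and solving the optimization problem only at events. Their later scheme [2] sends a single measurement per event. Both papers demonstrate savings by simulation and leave open how few events are possible.

In [1], an event occurs when the output prediction error reaches $\alpha\eta^{\ell}d$. Here $d$ is the residual of the last fit, $\ell$ is the time since that fit, $\eta<1$ is the discount factor and $\alpha$ is a tuning parameter. The residual proves that disturbances were present, and RGES tolerates errors in proportion to them. The factor $\eta^\ell$ lets this evidence expire. Under persistent noise, events thus recur every $O(\ln\alpha)$ steps even if nothing is wrong with the estimate. It is natural to try to remove these events by letting the sensor confirm that the noise is still there.

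Trade-offs between event rate and performance have been studied for linear systems, with mean-square criteria [5], bit-rate constraints [6] and induced-norm criteria [7], [8]. The limits found there do not depend on computing power. Computational hardness is known for state reconstruction under sensor attacks [9], and links between dynamical systems and pseudorandomness are explored in [10]. We are not aware of an earlier lower bound on event rates that comes from the computing power of the trigger.

This paper shows that the expiring threshold is necessary for efficient triggers. We extend an arbitrary unconstrained detectable plant by a subsystem that stays at rest but could imitate the noise if it were excited. The results below concern these extended plants as the dimension of the subsystem grows. The first two assume one-way functions or black-box access to the subsystem.

1. With overwhelming probability, an efficient RGES estimator has an event within $\ln G/\ln(1/\lambda)+O(1)$ steps of any given time. If it is remote, its error after $\ell$ silent steps is $O(G\lambda^\ell)$ although the noise has never stopped (Theorem 1).
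2. For linear plants with i.i.d. noise of bounded support and density, this forces the event rate $(\Lambda+\ln(1/\lambda)-o(1))/\ln G$ on remote estimators (Theorem 2).
3. On the same plants, the scheme of [1] matches this constant as its horizon grows. An exponential-time trigger removes the term $\ln(1/\lambda)$ (Theorem 3).

These results limit designs that cover the whole class treated in [1]. They do not exclude better triggers for a particular plant.

Our tools come from cryptography. We iterate a pseudorandom generator as in [12], [13], and obtain detectability by a variant of Naor's commitment scheme [14]. The principle that an efficient test with one-sided error cannot certify randomness underlies natural proofs [15]. Lemma 1 is a known type of result, proved by the moment argument of [16].

Section II fixes the setting, and Section III constructs the extended plant. Section IV contains the lower and upper bounds. Section V works out a scalar example.

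*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P_2,P_1)$ is the largest generalized eigenvalue. Addition modulo two is $\oplus$. A sequence is *negligible* if it decays faster than every negative power of $m$. Estimators are assumed measurable.

## II. PRELIMINARIES AND PROBLEM SETUP

Consider
$$x_{t+1}=f(x_t,w_t),\qquad y_t=h(x_t,w_t)\tag{1}$$
with continuous $f,h$ and unconstrained $x_t\in\mathbb R^n$, $w_t\in\mathbb R^q$. Known inputs play no role and are omitted. Detectability is expressed by incremental input/output-to-state stability (i-IOSS).

**Assumption 1 (Exponential i-IOSS).** There are $P_1,P_2,Q,R\succ0$ and $\eta\in(0,1)$ such that the differences between any two trajectories of (1) satisfy, for all $t\ge0$,
$$\|\Delta x_t\|_{P_1}^2\le\eta^t\|\Delta x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|\Delta w_j\|_Q^2+\|\Delta y_j\|_R^2\big).\tag{2}$$

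An *event-triggered estimator* computes $\gamma_t\in\{0,1\}$ and $\hat x_t$ from $\hat x_0$ and $y_0,\dots,y_{t-1}$. There is an event at $t$ if $\gamma_t=1$, and $\gamma_0=1$. The estimator is *remote* if $\hat x_t$ depends only on $t,\tau,\hat x_0$ and $y_0,\dots,y_{\tau-1}$, where $\tau\le t$ is the latest event. Under random disturbances, its *event rate* is
$$\mathcal R=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{j=0}^{t-1}\gamma_j .$$

**Definition 1 (RGES [4]).** An estimator is RGES with gain $G$ and decay rate $\lambda\in(0,1)$ if there are $C_x>0$ and $\lambda_x\in[0,1)$ such that $e_t=x_t-\hat x_t$ satisfies, for all initial conditions, disturbances and times,
$$\|e_t\|\le C_x\lambda_x^t\|e_0\|+G\sum_{j=0}^{t-1}\lambda^{t-j-1}\|w_j\|.\tag{3}$$

The ET-MHE of [1] is the following remote estimator. At an event $\tau$, put $\tau_0=\max\{0,\tau-M\}$ and minimize
$$J=2\eta^{\tau-\tau_0}\|\hat x_{\tau_0|\tau}-\hat x_{\tau_0}\|_{P_2}^2+(\alpha+1)\sum_{j=\tau_0}^{\tau-1}\eta^{\tau-j-1}\big(2\|\hat w_{j|\tau}\|_Q^2+\|\hat y_{j|\tau}-y_j\|_R^2\big)\tag{4}$$
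over trajectories of (1) on $[\tau_0,\tau]$. The endpoint of a minimizer is $\hat x_\tau$, and $d_\tau$ denotes the value of the sum in (4) at that minimizer. Until the next event, $\hat x_{j+1}=f(\hat x_j,0)$. The trigger sets $\gamma_t=0$ if and only if
$$E_t:=\sum_{j=\tau}^{t-1}\eta^{t-j-1}\|y_j-h(\hat x_j,0)\|_R^2<\alpha\eta^{t-\tau}d_\tau,\tag{5}$$
where $\tau$ is the latest event before $t$.

Suppose $\rho:=(4\lambda_{\max}(P_2,P_1))^{1/M}\eta<1$. Then [1, Theorem 1 and its proof] gives
$$\|e_t\|_{P_1}^2\le4\rho^t\|e_0\|_{P_2}^2+c_\alpha\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2\tag{6}$$
with $c_\alpha=2\alpha+4$. Hence the ET-MHE is RGES with
$$\lambda=\sqrt\rho,\qquad G=\sqrt{c_\alpha\lambda_{\max}(Q)/\lambda_{\min}(P_1)}.\tag{7}$$

**Remark 1.** Expiry appears to account for the later events in the benchmark of [1], where $\eta=0.91$ and $M=30$. With a constant residual per step, (5) would fail once $\eta^{-(t-\tau)}\ge1+\alpha(1-\eta^M)$. This takes 19 steps for $\alpha=5$ and 32 steps for $\alpha=20$. The last complete gaps in [1, Fig. 3] are 18 and 27 steps. This comparison serves only as motivation.

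## III. THE EXTENDED PLANT

Fix a plant (1) that satisfies Assumption 1, called the *base plant*. Let $m\ge2$ be an integer and $b=\lfloor\log_2m\rfloor$. The construction uses a generator
$$\Gamma:\{0,1\}^m\to\{0,1\}^m\times\{0,1\}^b\times\{0,1\}^{16m},\qquad \Gamma(k)=(k^+(k),a(k),o(k)).$$

A *circuit* is a Boolean circuit that may also contain gates evaluating $\Gamma$. Its size is its number of wires. Let $\varepsilon_m(S)$ be the maximum of
$$\big|\mathbb P[D(\Gamma(k))=1]-\mathbb P[D(U)=1]\big|$$
over circuits $D$ of size at most $S$, where $k$ and $U$ are uniform. We work in either of two settings.

- **(A) Explicit model.** Assume that one-way functions secure against polynomial-size circuits exist. By [11], there is a polynomial-time $\Gamma$ such that $\varepsilon_m(S(m))$ is negligible for every polynomial $S$. Its gates can be replaced by ordinary polynomial-size circuits.
- **(B) Black-box model.** Nothing is assumed, and $\Gamma$ is given by the next lemma.

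**Lemma 1.** For all large $m$ there is a $\Gamma$ with $\varepsilon_m(2^{m/4})\le2\cdot2^{-m/8}$.

*Proof.* Put $S=2^{m/4}$, $\delta=2^{-m/8}$ and $L=\lfloor\delta2^m/(2S+2)\rfloor$. Draw $\Gamma$ uniformly from all functions, and fix a circuit $D$ of size at most $S$. In one game, a fair coin decides whether $D$ receives $\Gamma(k)$ or $U$, and $D$ wins if it guesses the coin. If $p(\Gamma)$ is the winning probability, then $\mathbb E\,p(\Gamma)^L$ is the probability of winning $L$ independent games with the same $\Gamma$.

Reveal the values of $\Gamma$ only when they are needed. In a given game, run $D$ on a fresh uniform string and draw $k$ independently. This run also serves as the run on $\Gamma(k)$, unless $k$ is among the at most $L(S+1)$ points revealed in this run or in earlier games. Conditional on the earlier games, $D$ therefore wins with probability at most $\frac12+L(S+1)2^{-m}\le\frac{1+\delta}2$. Markov's inequality yields
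$$\mathbb P\big[p(\Gamma)\ge\tfrac12+\delta\big]\le\Big(\frac{1+\delta}{1+2\delta}\Big)^L\le e^{-\delta L/3}=\exp(-\Omega(2^{m/2})).$$
There are only $\exp(O(m2^{m/4}))$ circuits. A union bound over them and their negations gives a $\Gamma$ with $|2p(\Gamma)-1|\le2\delta$ for every $D$. ∎

Three further ingredients turn $\Gamma$ into a dynamical system.

*States.* We use a binary code of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [17]. It gives $N=O(m)$, unit vectors $c(k)\in\{\pm N^{-1/2}\}^N$ and an absolute constant $r_0\in(0,\frac12)$ such that the decoder recovers $k$ from at most $r_0^2N$ sign errors. Each wrong sign of a vector $z$ contributes at least $1/N$ to $\|z-c(k)\|^2$. Hence the decoder returns $k$ from the signs of any $z$ with $\|z-c(k)\|<r_0$. In particular, these balls are disjoint.

*Disturbances.* Choose $2^b$ rational points $\omega(a)$, $a\in\{0,1\}^b$, in the unit ball of $\mathbb R^q$. Choose them so that every point of that ball is within $\nu_m$ of one of them, with $\nu_m\to0$.

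*Outputs.* Identify $\{0,1\}^{16m}$ with the set of unit vectors $\mathbb V=\{\pm(16m)^{-1/2}\}^{16m}$. For a binary $16m\times(m+b)$ matrix $B$, let $\sigma(k)\in\mathbb V$ represent $o(k)\oplus B(k^+(k),a(k))$. We fix $B$ such that
$$(k^+(k),a(k))\ne(k^+(\tilde k),a(\tilde k))\quad\Longrightarrow\quad\langle\sigma(k),\sigma(\tilde k)\rangle\le\tfrac12.\tag{8}$$
Such a $B$ exists. For uniformly random $B$ and a pair satisfying the premise, the inner product is a mean of $16m$ independent signs. By Hoeffding's inequality it exceeds $\frac12$ with probability at most $e^{-2m}$, and $4^me^{-2m}<1$.

With $\vartheta_k(z)=\max\{0,1-\|z-c(k)\|^2/r_0^2\}^3$, define
$$\phi(z)=\sum_k\vartheta_k(z)\,c(k^+(k)),\qquad\chi(z)=\sum_k\vartheta_k(z)\,\omega(a(k)),\qquad\psi(z)=\sum_k\vartheta_k(z)\,\sigma(k).$$
At most one term of each sum is nonzero. The three maps vanish near $z=0$ and have norm at most one. They are $C^2$, with first and second derivatives bounded by absolute constants. Evaluating them takes one evaluation of $\Gamma$ and polynomially many other operations.

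The *extended plant* $\Sigma_m$ is
$$\begin{aligned}x_{t+1}&=f(x_t,w_t+\chi(z_t)),&\qquad y_t&=h(x_t,w_t+\chi(z_t)),\\ z_{t+1}&=\phi(z_t)+\mu_t,& s_t&=\psi(z_t)+v_t.\end{aligned}\tag{9}$$
Its state is $\bar x=(x,z)$, its disturbance is $\bar w=(w,\mu,v)$ and its output is $\bar y=(y,s)$.

**Proposition 1.** For every $m$, the plant $\Sigma_m$ satisfies Assumption 1 with the same $\eta$ as the base plant and with
$$\bar P_i=\operatorname{diag}(P_i,I),\quad\bar Q=\operatorname{diag}(2Q,2I,\kappa I),\quad\bar R=\operatorname{diag}(R,\kappa I),\quad\kappa=16(1+\|Q\|).$$

*Proof.* We first show that for any $z,\tilde z$,
$$\|\Delta\phi\|\le2\|\Delta\psi\|,\qquad\|\Delta\chi\|\le2\|\Delta\psi\|.\tag{10}$$
Let $k,\tilde k$ be the active indices and $\vartheta,\tilde\vartheta$ their weights. If no index is active, choose any index with weight zero.

If $k$ and $\tilde k$ have the same pair $(k^+,a)$, then $\|\Delta\phi\|$ and $\|\Delta\chi\|$ are at most $|\vartheta-\tilde\vartheta|\le\|\Delta\psi\|$. Otherwise both are at most $\vartheta+\tilde\vartheta$, while (8) gives
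$$\|\Delta\psi\|^2\ge\vartheta^2+\tilde\vartheta^2-\vartheta\tilde\vartheta\ge\tfrac14(\vartheta+\tilde\vartheta)^2.$$
This proves (10).

For two trajectories, put $\pi_j=\|\Delta s_j\|^2+\|\Delta v_j\|^2$, so that $\|\Delta\psi_j\|^2\le2\pi_j$. By (10),
$$\|\Delta w_j+\Delta\chi_j\|_Q^2\le2\|\Delta w_j\|_Q^2+16\|Q\|\pi_j,\qquad\|\Delta z_t\|^2\le2\|\Delta\mu_{t-1}\|^2+16\pi_{t-1}.$$
For $t\ge1$, insert the first bound into (2) for the base plant and add the second. For $t=0$, add $\|\Delta z_0\|^2$ to both sides of (2). ∎

Thus the ET-MHE applies to $\Sigma_m$, and neither its horizon condition nor the constants (7) depend on $m$.

When the subsystem is excited, it produces the following stream. For $k_0\in\{0,1\}^m$, put $k_{i+1}=k^+(k_i)$ and
$$Z_L(k_0)=\big(a(k_0),\sigma(k_0),\ \dots,\ a(k_{L-1}),\sigma(k_{L-1}),\ k_L\big).$$

**Lemma 2.** Let $k_0$ be uniform. For any circuit of size $S$, the probabilities of accepting $Z_L(k_0)$ and of accepting a uniform string differ by at most $L\,\varepsilon_m(S+O(Lm^2))$.

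*Proof.* Let $H_i$ consist of $i$ uniform blocks $(a,\sigma)$ followed by $Z_{L-i}$ with a uniform seed. Then $H_0=Z_L(k_0)$, and $H_L$ is uniform. Given a string $(k',a,o)$, form $i$ uniform blocks, then the block $(a,o\oplus B(k',a))$, then $Z_{L-i-1}(k')$. This turns $\Gamma(k)$ into $H_i$ and a uniform string into $H_{i+1}$, using $O(Lm^2)$ wires. The first $i$ blocks can be fixed by averaging. Summing over $i$ proves the claim. ∎

We count events in *nominal operation*, which means that:

- $z_0=0$, $\mu_t\equiv0$, and the initial estimate is exact;
- $\|w_t\|\le1$ for all $t$;
- the $v_t$ are independent and uniform on $\mathbb V$.

Then $z_t\equiv0$, the pair $(x,y)$ follows the base plant exactly, and $s_t=v_t$ is pure noise. Write $\mathcal S_{\tau,T}$ for the statement $\gamma_{\tau+1}=\dots=\gamma_{\tau+T}=0$.

**Definition 2 (Efficiency).** A sequence of estimators for the plants $\Sigma_m$ is *efficient* if for each $T$ there is a size bound $S_T(m)$ with the following property. Fix any $\tau$, any initial estimate, any $\bar y_0,\dots,\bar y_\tau$ and any $y_{\tau+1},\dots,y_{\tau+T-1}$. Then some circuit of size $S_T(m)$ reads $s_{\tau+1},\dots,s_{\tau+T-1}\in\mathbb V$ and decides $\mathcal S_{\tau,T}$. If $\mathcal S_{\tau,T}$ holds, it also returns the signs of $\hat z_{\tau+T}$. The bound $S_T$ must be polynomial in setting (A), and at most $2^{m/5}$ for large $m$ in setting (B).

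**Remark 2.** The circuit may depend arbitrarily on the fixed data. Computation at events is therefore unrestricted, as is the processing of $y$. For a remote estimator the signs are constants, so only the trigger is restricted. The definition covers every digital trigger with polynomial time per step and polynomial memory, whatever the estimator sends back to it. In setting (B), it also allows $2^{m/6}$ operations and evaluations of $\phi,\chi,\psi$ per step, at polynomial precision.

## IV. EVENT RATE ANALYSIS

The first theorem holds for every base plant and for every sequence $w$ in the unit ball.

**Theorem 1 (Evidence of noise expires).** Consider setting (A) or (B). Fix $G>0$, $\lambda\in(0,1)$ and $T\ge1$, and put
$$\beta=\frac{3G\lambda^{T-1}}{1-\lambda}.$$
Consider an efficient sequence of estimators for $\Sigma_m$, each RGES with gain $G$ and decay rate $\lambda$. Then there is a negligible sequence $\delta_m$ such that the following holds in nominal operation, for every $x_0$, $w$ and $\tau$, and conditional on any $v_0,\dots,v_\tau$.

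(a) If the estimators are remote, then $\mathbb P\big[\mathcal S_{\tau,T}\text{ and }\|x_{\tau+T}-\hat x_{\tau+T}\|>\beta\big]\le\delta_m$.

(b) If $\beta<r_0$, then $\mathbb P[\mathcal S_{\tau,T}]\le\delta_m$, whether or not the estimators are remote.

*Proof.* Put $L=T-1$ and $t=\tau+T$. It suffices to treat $m$ so large that $\nu_m\le\lambda^{L}$. For $i=1,\dots,L$, choose $a_i^*$ with $\|w_{\tau+i}-\omega(a_i^*)\|\le\nu_m$.

For each $k_0$ we define a second experiment. It agrees with the nominal one before time $\tau$ and continues with
$$\bar w_\tau=(w_\tau,\ c(k_0),\ v_\tau),\qquad\bar w_{\tau+i}=(w_{\tau+i}-\omega(a_i^*),\ 0,\ 0),\quad i=1,\dots,L.$$
The outputs up to time $\tau$ are unchanged. For $i=1,\dots,L$ we have
$$z_{\tau+i}=c(k_{i-1}),\qquad s_{\tau+i}=\sigma(k_{i-1}),\qquad\chi(z_{\tau+i})=\omega(a(k_{i-1})),$$
and finally $z_t=c(k_L)$.

Call $k_0$ *matching* if $a(k_{i-1})=a_i^*$ for all $i$. For a matching seed, the base plant receives exactly the nominal disturbance. Hence $x_t$ and $y_0,\dots,y_{t-1}$ take their nominal values. However, $\|\bar w_j\|\le\sqrt3$ for $j\le\tau$ and $\|\bar w_j\|\le\nu_m$ for $\tau<j<t$. By (3), the estimates in the second experiment satisfy
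$$\max\{\|x_t-\hat x_t\|,\ \|c(k_L)-\hat z_t\|\}\le G\,\frac{\sqrt3\,\lambda^{L}+\nu_m}{1-\lambda}\le\beta.\tag{11}$$

Let $D$ be the circuit that reads $(a_1,s_{\tau+1},\dots,a_L,s_{\tau+L},k)$ and accepts if $a_i=a_i^*$ for all $i$ and $\mathcal S_{\tau,T}$ holds. Here $\mathcal S_{\tau,T}$ is decided by the circuit of Definition 2 for the nominal data. Two facts follow from the construction.

- $D$ accepts a uniform string with probability $2^{-bL}\,\mathbb P[\mathcal S_{\tau,T}]$.
- If $D$ accepts $Z_L(k_0)$, then $k_0$ is matching and the second experiment has no event in $(\tau,t]$.

(a) Without such an event, a remote estimator returns a vector $\hat x_t$ that is determined by the data before $\tau$. This vector is the same in both experiments. If it is within $\beta$ of the nominal $x_t$, the probability in (a) is zero. Otherwise, (11) shows that $D$ rejects $Z_L(k_0)$ for every $k_0$. Lemma 2 and $2^b\le m$ then give
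$$\mathbb P[\mathcal S_{\tau,T}]\le m^LL\,\varepsilon_m(S'),$$
where $S'$ exceeds $S_T(m)$ by a polynomial in $m$.

(b) Let $D'$ accept if $D$ accepts and the decoder, applied to the signs of $\hat z_t$, does not return $k$. By (11) and $\beta<r_0$, the circuit $D'$ rejects every $Z_L(k_0)$. In a uniform string, $k$ is independent of the other entries. Hence $D'$ accepts it with probability at least $(1-2^{-m})2^{-bL}\,\mathbb P[\mathcal S_{\tau,T}]$. Lemma 2 gives
$$\mathbb P[\mathcal S_{\tau,T}]\le2m^LL\,\varepsilon_m(S'),$$
with $S'$ enlarged by the size of the decoder.

In both settings this bound is negligible, and it does not depend on the fixed data. ∎

**Remark 3.** Part (b) gives $\mathcal R\ge(1-\delta_m)/T$ with $T=\ln G/\ln(1/\lambda)+O(1)$. It applies even if all measurements are transmitted and efficient filtering or local optimization runs between events. In that case it bounds the number of calls to an unrestricted solver. Adding a constant offset smaller than $r_0/2$ to (3) changes $T$ only by $O(1)$.

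To obtain a sharp constant, we now take a linear base plant.

**Assumption 2.** The base plant is $x_{t+1}=Ax_t+w_t^1$, $y_t=Cx_t+w_t^2$, with $(A,C)$ detectable. In nominal operation, the vectors $w_t=(w_t^1,w_t^2)$ are i.i.d., independent of $v$, and have a bounded density supported in the unit ball.

Such a plant satisfies Assumption 1. Put $\Lambda=\ln\max\{1,\operatorname{spr}(A)\}$, where $\operatorname{spr}$ is the spectral radius. Let $\mathcal R_m$ be the event rate on $\Sigma_m$ in nominal operation.

**Theorem 2 (Lower bound).** Let Assumption 2 hold in setting (A) or (B), and let $\lambda\in(0,1)$. There is a constant $c_0$, depending only on $A$, $\lambda$ and the noise density, with the following property. For every $G\ge1$, every efficient sequence of remote estimators that are RGES with gain $G$ and decay rate $\lambda$ satisfies
$$\liminf_{m\to\infty}\mathcal R_m\ge\frac{\Lambda+\ln(1/\lambda)}{\ln G+c_0}.$$

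*Proof.* Let $\mathcal F_\tau$ be generated by the disturbances before time $\tau$. Put $p_m(0)=1$ and
$$p_m(T)=\sup_\tau\ \operatorname{ess\,sup}\ \mathbb P[\mathcal S_{\tau,T}\mid\mathcal F_\tau].$$
On $\mathcal S_{\tau,T}$, the estimate $\hat x_{\tau+T}$ equals an $\mathcal F_\tau$-measurable vector $\tilde x$. The state is
$$x_{\tau+T}=A^Tx_\tau+\sum_{i=0}^{T-1}A^iw^1_{\tau+T-1-i}.$$
For $i=0$ or $i=T-1$ we have $\|A^i\|\ge e^{\Lambda(T-1)}$. Project onto a unit vector $u$ with $\|u^\top A^i\|=\|A^i\|$, and condition on the other summands. All projections of $w_t$ onto unit vectors have densities bounded by one constant $K_0$. Therefore
$$\mathbb P\big[\|x_{\tau+T}-\tilde x\|\le\beta\mid\mathcal F_\tau\big]\le2K_0\beta e^{-\Lambda(T-1)}.$$
Put $\theta=\lambda e^{-\Lambda}$ and $K_1=\max\{1,6K_0/(1-\lambda)\}$. Theorem 1(a) now gives, for each fixed $T\ge1$,
$$\limsup_{m\to\infty}p_m(T)\le\min\{1,K_1G\theta^{T-1}\}.$$

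Conditioning on $\mathcal F_{\tau+T}$ shows that $p_m(T+T')\le p_m(T)p_m(T')$. Whenever $p_m(T_0)<1$, it follows that
$$\sum_{T\ge0}p_m(T)\le\frac{1}{1-p_m(T_0)}\sum_{T<T_0}p_m(T).$$
Letting first $m$ and then $T_0$ tend to infinity yields
$$\limsup_{m\to\infty}\sum_{T\ge0}p_m(T)\le\frac{\ln(K_1G)}{\ln(1/\theta)}+2+\frac1{1-\theta}=:\frac{\ln G+c_0}{\ln(1/\theta)}.$$

Every time $j$ has a latest event $\tau\le j$, and $\gamma_\tau$ is $\mathcal F_\tau$-measurable. Hence $1\le\sum_{\tau\le j}\mathbb P[\gamma_\tau=1]\,p_m(j-\tau)$. Summing over $j<t$ gives
$$t\le\Big(\mathbb E\sum_{\tau<t}\gamma_\tau\Big)\sum_{T\ge0}p_m(T),$$
which proves the theorem. ∎

We compare this bound with two triggers. The first is (5). The second renews the evidence of noise at every step. It uses
$$D_t=\operatorname{dist}\big(s_{t-1},\psi(\mathbb R^N)\big),$$
which is at most $\|v_{t-1}\|$ on every trajectory, and sets $\gamma_t=0$ if and only if
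$$E_t<\alpha D_t^2.\tag{12}$$
Everything else in the ET-MHE is unchanged. The set $\psi(\mathbb R^N)$ is the union of the segments $[0,1]\sigma(k)$, so $D_t$ can be computed with $2^m$ evaluations of $\Gamma$.

**Theorem 3 (Upper bounds).** Let Assumption 2 hold. Apply the ET-MHE to $\Sigma_m$ with the weights of Proposition 1 and a fixed horizon $M\ge n$ such that $\rho<1$. The terms $o(1)$ below refer to $\alpha\to\infty$ and are uniform in $m$.

(a) With trigger (5), the estimators are efficient and RGES with the constants (7). Their event rate satisfies
$$\mathcal R_m\le\frac{\Lambda+\ln(1/\lambda)+\frac1{2M}\ln\big(4\lambda_{\max}(P_2,P_1)\big)+o(1)}{\ln G}+2^{-m}.$$

(b) With trigger (12), they are RGES with the constants (7) for $c_\alpha=3\alpha+4$. Their event rate satisfies
$$\mathcal R_m\le\frac{\Lambda+o(1)}{\ln G}+2^{-m}.$$
If $\operatorname{spr}(A)<1$, then $\mathcal R_m\le2^{-m}$ for all $\alpha$ above a bound that does not depend on $m$.

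*Proof.* Write $\bar e_t$ for the error in $\bar x_t$. The quantities $J$, $d_\tau$ and $E_t$ now refer to $\Sigma_m$.

*Efficiency of (5).* Fix the data in Definition 2. As long as no event occurs, the predictions and $d_\tau$ do not depend on the new $s_j$. Since $\|s_j\|=1$, each instance of (5) is a linear inequality in the signs of these $s_j$. A linear threshold function of $\ell$ bits can be realized with integer weights of $O(\ell\log\ell)$ bits [18]. Thus $\mathcal S_{\tau,T}$ is a conjunction of $T$ functions with polynomial-size circuits. The same argument applies to the trigger of [2].

*Stability.* For (5) this is (6). For (12) we follow the argument of [1]. Let $\tau\le t$ be the latest event. Extend the minimizer of (4) to time $t$ with zero disturbances, and apply Proposition 1 on $[\tau_0,t]$. Using $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ gives
$$\|\bar e_t\|_{\bar P_1}^2\le2\eta^{t-\tau_0}\|\bar e_{\tau_0}\|_{\bar P_2}^2+2\sum_{j=\tau_0}^{t-1}\eta^{t-j-1}\|\bar w_j\|_{\bar Q}^2+\eta^{t-\tau}J^*+E_t .$$
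Here $J^*$ is the optimal cost, and $E_t$ is read as zero if $t=\tau$. Comparison with the true trajectory gives
$$J^*\le2\eta^{\tau-\tau_0}\|\bar e_{\tau_0}\|_{\bar P_2}^2+2(\alpha+1)\sum_{j=\tau_0}^{\tau-1}\eta^{\tau-j-1}\|\bar w_j\|_{\bar Q}^2.\tag{13}$$
For $t>\tau$, (12) implies $E_t\le\alpha\|\bar w_{t-1}\|_{\bar Q}^2$. Consequently,
$$\|\bar e_t\|_{\bar P_1}^2\le4\eta^{t-\tau_0}\|\bar e_{\tau_0}\|_{\bar P_2}^2+(3\alpha+4)\sum_{j=\tau_0}^{t-1}\eta^{t-j-1}\|\bar w_j\|_{\bar Q}^2 .$$
If $\tau_0=0$, this implies (6), because $\eta\le\rho$. Otherwise $t-\tau_0\ge M$, so the first term is at most $\rho^{t-\tau_0}\|\bar e_{\tau_0}\|_{\bar P_1}^2$. Then (6) follows by induction on $t$.

*Growth of the prediction error.* Consider nominal operation with either trigger. Below, $K$ denotes constants independent of $m$, $\alpha$ and time. By (6), $\|\bar e_t\|^2\le K(\alpha+1)$ for all $t$. At an event $\tau\ge M$, (13) therefore gives $(\alpha+1)d_\tau\le J^*\le K(\alpha+1)$. Hence all fitted disturbances and output residuals in the window have norm at most $K$.

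Recall that $\|\chi\|\le1$. The difference $\Delta x_j$ between the true and fitted base states thus satisfies
$$\|\Delta x_{j+1}-A\Delta x_j\|\le K,\qquad\|C\Delta x_j\|\le K,\qquad\tau-M\le j<\tau.$$
Since $M\ge n$, the vector $\Delta x_{\tau-M}$ is within distance $K$ of the unobservable subspace. That subspace is $A$-invariant, so the same holds for $x_\tau-\hat x_\tau$, with a larger $K$.

After the event, the base error evolves under $A$ with an input of norm at most 2. Its unobservable part never reaches the output, and the residual of $s$ is at most 2. With $g(\ell)=\sum_{i=0}^\ell\|A^i\|$, we obtain, up to and including the next event,
$$E_{\tau+\ell}\le Kg(\ell)^2.\tag{14}$$

*Size of the thresholds.* Call a time $t\ge1$ *bad* if $\langle s_{t-1},\sigma(k)\rangle>\frac12$ for some $k$. By Hoeffding's inequality, this has probability at most $2^me^{-2m}\le2^{-m}$. At all other times,
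$$D_t^2\ge\min_{\vartheta\in[0,1]}(1-\vartheta+\vartheta^2)=\tfrac34 .$$
At an event $\tau\ge1$, the fitted trajectory satisfies
$$D_\tau\le\|\hat v_{\tau-1|\tau}\|+\|\hat s_{\tau-1|\tau}-s_{\tau-1}\|.$$
The last term of the sum in (4) and $\kappa\ge2$ then give $d_\tau\ge D_\tau^2$.

*Counting events.* With $K$ from (14), define
$$\ell_1=\min\{\ell\ge1:Kg(\ell)^2\ge\tfrac34\alpha\eta^\ell\},\qquad\ell_2=\min\{\ell\ge1:Kg(\ell)^2\ge\tfrac34\alpha\},$$
where $\min\emptyset=\infty$. Under (5), an event $\tau\ge M$ that is not bad is at least $\ell_1$ steps before the next event. Under (12), an event that is not bad is at least $\ell_2$ steps after its predecessor, provided that the predecessor is at time $M$ or later. Thus $\mathcal R_m\le1/\ell_1+2^{-m}$ in case (a), and $\mathcal R_m\le1/\ell_2+2^{-m}$ in case (b).

For every $\epsilon>0$ we have $g(\ell)\le K_\epsilon e^{(\Lambda+\epsilon)\ell}$, and $\ln\alpha=2\ln G+O(1)$. Therefore
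$$\frac1{\ell_1}\le\frac{\Lambda+\frac12\ln(1/\eta)+o(1)}{\ln G},\qquad\frac1{\ell_2}\le\frac{\Lambda+o(1)}{\ln G}.$$
The definition of $\rho$ gives
$$\tfrac12\ln(1/\eta)=\ln(1/\lambda)+\tfrac1{2M}\ln\big(4\lambda_{\max}(P_2,P_1)\big),$$
which proves both rate bounds. If $\operatorname{spr}(A)<1$, then $g$ is bounded, and $\ell_2=\infty$ for large $\alpha$. ∎

**Remark 4.** Both leading constants are exact in the following sense. If $(A,C)$ is observable, Assumption 1 holds for every $\eta\in(0,1)$, and $\Sigma_m$ does not depend on $\eta$. Given $\lambda$, choose $\eta$ slightly below $\lambda^2$ and $M$ so large that $\rho\le\lambda^2$. Theorems 2 and 3(a) then identify $\Lambda+\ln(1/\lambda)$ as the optimal constant for efficient remote estimators.

Without efficiency, (3) still bounds the nominal error by $\sqrt2\,G/(1-\lambda)$. For $\Lambda>0$, using this value for $\beta$ in the proof of Theorem 2 gives $\mathcal R_m\ge\Lambda/(\ln G+O(1))$. So $\Lambda$ is the optimal constant for unrestricted remote estimators.

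**Remark 5.** Some complexity assumption is needed in setting (A). For $s_{t-1}\in\mathbb V$, the value of $D_t$ is determined by $\max_k\langle s_{t-1},\sigma(k)\rangle$. If NP had polynomial-size circuits, this maximum would have them too, and (12) would be efficient.

## V. EXAMPLE

Consider the random walk $x_{t+1}=x_t+w_t^1$, $y_t=x_t+w_t^2$, with $w_t$ uniform on the unit disk. Since $x_{t+1}=y_t+w_t^1-w_t^2$, Assumption 1 holds with $P_1=P_2=1$, $Q=4I$, $R=2$ and any $\eta$. We take $\eta=0.91$, as in [1]. For the extended plants, Proposition 1 gives $\kappa=80$. For $M\ge15$, the ET-MHE then has
$$G=\sqrt{80(2\alpha+4)},\qquad\lambda=2^{1/M}\sqrt{0.91}.$$

Here $\Lambda=0$. Compare the ET-MHE with any efficient estimator that guarantees the same $G$ and $\lambda$, in setting (A) or (B). Let $m\to\infty$ and then $\alpha\to\infty$. By Remark 3 and Theorem 3(a), the event rate of the ET-MHE exceeds that of the competitor by at most the factor
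$$\frac{\ln(1/\sqrt\eta)}{\ln(1/\lambda)}.$$
This factor is below $1.97$ for $M=30$ and below $1.06$ for $M=300$. The comparison remains valid if the competitor receives every measurement and only its solver calls are counted.

For trigger (12), we have $g(\ell)=\ell+1$, so $\ell_2$ is of order $\sqrt\alpha$. Its event rate is therefore $O(1/G)+2^{-m}$. On the same plant and the same noise, unrestricted computation at the sensor raises the mean time between events from order $\ln G$ to at least order $G$, once $m$ is large.

## VI. CONCLUSION

We have bounded the possible improvement of the ET-MHE of [1] on plants extended by a dormant subsystem of large dimension. If one-way functions exist, or if the subsystem is accessed as a black box, an efficient trigger cannot confirm that noise is still present. A robustly stable estimator must then behave as if the noise had stopped at the last event. For linear base plants with i.i.d. noise of bounded support and density, this fixes the leading term of the event rate at large gain, and the scheme of [1] attains it as the horizon grows. The events caused by its decaying threshold can be removed on these plants by exponential computation at the sensor, but by no efficient trigger.
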